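# When Do Distinct Regimes Make a Switching Markov State-Space Model Identifiable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Switching Markov State-Space Model (SMSSM) is a linear Gaussian system whose coefficients are selected by a hidden Markov chain. Its observations follow a Gaussian mixture in which many regime sequences may share one component. We study identifiability when every coefficient may switch, including the observation matrix and the sensor noise. We assume that the initial distribution is positive and that the regimes are regular: invertible dynamics, nondegenerate state noise and injective observation matrix. For almost every transition matrix, and every initial state outside finitely many proper affine subspaces, we prove that the model is identifiable from almost every input sequence if and only if its regimes are pairwise distinct. Identifiability holds up to relabelling and one affine change of state, among all models with no more regimes and no larger state. For inputs of dimension $n$, the law of $2n+9$ observations suffices, whatever the number of regimes, and $2n$ can be necessary. As an illustration, we determine the ambiguity that remains in a model of the state of charge of a battery.

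*Keywords:* Switching Markov state-space model, Identifiability, Gaussian mixture, Function of a Markov chain, State of charge

## 1. Introduction

State-space models with Markov switching describe systems that move between several linear regimes at unobserved dates. Their estimated parameters can be interpreted only if the law of the observations determines them.

Proposition 1 of [1] asserts that this is so for a scalar SMSSM under two conditions. First, all regimes satisfy an "anchoring" constraint $y_0=C(s)x_0+D(s)u_0$ with $x_0u_0\neq0$. Second, the transition matrix is positive. The argument uses the identifiability of Gaussian mixtures [2]. However, that theorem does not say which regime sequence produced a component, nor does it separate sequences that produce the same component. The proposition does need further hypotheses, as Sections 4.1 and 6 show.

Other results avoid this difficulty in various ways. Noise-free systems are studied in [3], and the minimality theory of [4] takes the regimes as observed. In large factor models, regimes are told apart by their loading spaces [5]. The closest results are those of Balsells-Rodas and coauthors [6, 7, 8], who identify switching systems up to an affine change of state. They allow nonlinear dynamics, which we do not, but their observation map and observation noise are common to all regimes. They therefore do not cover the model of [1]. To our knowledge, no earlier theorem identifies that model when different regime sequences have the same Gaussian law.

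For regular regimes, as defined in Section 2, we answer four questions. The first three answers assume a positive initial distribution and a transition matrix outside a null set. This set depends only on the number of regimes and on the initial distribution.

1. **Constraints on the regimes:** Is anchoring needed? It is not. In any dimension, pairwise distinct regimes suffice as soon as two of them differ in their noises or input gains as seen at the output (Theorem 1). For almost every initial state, distinctness alone is necessary and sufficient (Corollary 1). In the setting of [1], this covers every $x_0\ne0$.
2. **Length of the experiment:** How long must the system be observed? Under the same hypotheses, almost any single input sequence of length $2n+9$ suffices. In the worst case this is optimal up to an additive constant.
3. **Order:** Must the state dimension and the number of regimes be known? Under the same hypotheses, both are ranks of matrices determined by the law of the observations.
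4. **Forbidden transitions:** If anchoring is kept, is positivity needed? For scalar models with distinct regimes and almost every input, it is enough that each regime can occur at time 4 (Proposition 1).

Two classical ideas are used. Equivalent functions of Markov chains are linked by a similarity matrix [9, 10], and a generic rank condition can be checked on one example [11, 12]. The main new step shows that the state-space structure forces the similarity matrix to be a permutation. A step with the same purpose appears in [8], where it rests on a separation assumption on the Gaussian transitions.

Section 2 sets up the model. Section 3 proves the main theorem, and Section 4 draws two consequences. Section 5 tests the assumptions on examples, and Section 6 treats the battery model. We close with a discussion.

## 2. Switching Markov State-Space Models

Let $S_t$ be a Markov chain on $\{1,\dots,\kappa\}$ with initial distribution $\Pi$ (a row vector) and transition matrix $P$. The state $X_t\in\mathbb R^d$, $d\ge1$, and the observation $Y_t\in\mathbb R^p$ satisfy

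$$Y_t=C_{S_t}X_t+D_{S_t}u_t+c_{S_t}+\varepsilon_t,\qquad 0\le t\le T, \tag{1}$$

$$X_t=A_{S_t}X_{t-1}+B_{S_t}u_t+b_{S_t}+\omega_t,\qquad 1\le t\le T. \tag{2}$$

The initial state $X_0=x_0$ is deterministic, and the inputs $u_t\in\mathbb R^n$, $n\geq0$, are known. Given the chain, the noises are independent centred Gaussian vectors, with covariance $R_{S_t}$ for $\varepsilon_t$ and $Q_{S_t}$ for $\omega_t$. The model of [1] is the case $d=p=1$ without the intercepts $b_s,c_s$.

Regime $s$ is the tuple $\Gamma_s=(A_s,B_s,b_s,Q_s,C_s,D_s,c_s,R_s)$, and the model is $\Theta=(d,\kappa,x_0,\Pi,P,\Gamma)$. A regime is **regular** if $A_s$ is invertible, $Q_s$ is positive definite and $C_s$ is injective. In the scalar case this means $A_sC_sQ_s\ne0$.

The law of $Y_{0:T}$ is unaffected by a change of state $x\mapsto Hx+h$ with $H$ invertible. This change sends $x_0$ to $Hx_0+h$, keeps $D$ and $R$, and acts on each regime by

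$$\begin{aligned}A^*&=HAH^{-1},& B^*&=HB,& b^*&=Hb+h-A^*h,\\ Q^*&=HQH^\top,& C^*&=CH^{-1},& c^*&=c-C^*h.\end{aligned}\tag{3}$$

Two models are **isomorphic** if they differ by a relabelling of the regimes and one such change, common to all regimes.

We call $\Theta$ **identifiable from** $u_{0:T}$ if every model $\Theta^*$ with $d^*\le d$ and $\kappa^*\le\kappa$ that gives $Y_{0:T}$ the same law under this input is isomorphic to $\Theta$. The two bounds are needed, since one can always split a regime or add an unobserved coordinate. Nothing else is assumed of $\Theta^*$: its regimes may be singular, and $\Pi^*$ and $P^*$ may have zero entries.

Write $^+$ for the Moore–Penrose inverse. Put $q_s=C_sQ_sC_s^\top$ and $J_s=C_sC_s^+$. The **signature** of regime $s$ is

$$\sigma_s=\big(R_s,\;q_s,\;C_sB_s,\;D_s,\;(I-J_s)c_s\big).$$

It is invariant under (3). For a regular regime it determines $J_s$, which is the orthogonal projector onto the range of $q_s$.

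For a function $\chi$ on the regimes, $\Delta[\chi=\zeta]$ denotes the diagonal matrix with entries $\mathbf 1\{\chi(s)=\zeta\}$. The vectors $e_i$ form the canonical basis, and $\mathbf 1$ is the column of ones. Objects attached to $\Theta^*$ carry a star.

## 3. Identifiability of a SMSSM

We first attach a label to each transition of the chain. We then show that the law of the observations determines the law of the labels. Finally, we recover the model from the latter law, although the labels need not reveal the regimes.

### 3.1. Case of a single transition

The **label** of the transition $i\to j$ is $\lambda(i,j)=(F_{ij},\eta_{ij},q_j,R_j)$, where

$$F_{ij}=C_jA_jC_i^+,\qquad \eta_{ij}=\big[\,C_jB_j+D_j,\;\;-F_{ij}D_i,\;\;C_jb_j+c_j-F_{ij}c_i\,\big].$$

In this subsection all regimes are regular, so that $F_{ij}^+F_{ij}=J_i$ and $F_{ij}F_{ij}^+=J_j$. Define

$$L_i=\begin{pmatrix}C_i^+&-C_i^+D_i&-C_i^+c_i\\0&0&1\end{pmatrix},\qquad G_j=\begin{pmatrix}C_jA_j&C_jb_j+c_j\\0&1\end{pmatrix},$$

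and $\tau_j=(G_j,\,C_jB_j+D_j,\,q_j,\,R_j)$. Then $L_iL_i^+=G_j^+G_j=I_{d+1}$.

The upper blocks of $G_jL_i$ are $F_{ij}$ and the last two blocks of $\eta_{ij}$. The label is therefore equivalent to $(G_jL_i,\,C_jB_j+D_j,\,q_j,\,R_j)$, and

$$\lambda(i,j)=\lambda(i',j)\iff L_i=L_{i'},\qquad \lambda(i,j)=\lambda(i,j')\iff\tau_j=\tau_{j'}. \tag{4}$$

For the same reason, once $\lambda(i,i)$ is given, each of $L_i$ and $\tau_i$ determines the other.

Together, $L_i$ and $\tau_i$ determine $\Gamma_i$. Indeed, $L_i$ gives $C_i$, $C_i^+D_i$ and $C_i^+c_i$. Applying $C_i^+$ to the entries of $\tau_i$ then gives $A_i,B_i,b_i,Q_i$, after which $D_i$ and $c_i$ follow by subtraction. This proves a first lemma.

**Lemma 1.** *Let the regimes be regular and pairwise distinct, and let $\lambda(i,i)=\lambda(i',i')$. If $\lambda(i,j)=\lambda(i',j)$ or $\lambda(j,i)=\lambda(j,i')$ for some $j$, then $i=i'$.*

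Now consider two models with the same state dimension, and set

$$\alpha(k,i)=L_k^*L_i^+,\qquad \beta(l,j)=(G_l^*)^+G_j .$$

Multiplying $G_l^*L_k^*=G_jL_i$ by $(G_l^*)^+$ on the left and by $L_i^+$ on the right shows that

$$\lambda^*(k,l)=\lambda(i,j)\ \Longrightarrow\ \alpha(k,i)=\beta(l,j). \tag{5}$$

Suppose that $\sigma_k^*=\sigma_i$ and $\alpha(k,i)=\beta(k,i)=\tilde H$, and drop the indices. The row space of $L$ is spanned by the rows of $J[I,-D,0]$ and by $(0,0,1)$. The column space of $G$ is spanned by $\operatorname{range}(J)\times\{0\}$ and by $((I-J)c,1)$. Both spaces depend only on the signature, so

$$L^*=\tilde HL,\qquad G=G^*\tilde H .$$

Comparing ranks and last rows in the first identity gives $\tilde H=\begin{pmatrix}H&h\\0&1\end{pmatrix}$ with $H$ invertible. Its upper blocks, multiplied by $C^*$, give $C^*H=C$ and $Jc^*=Jc-C^*h$. The signatures agree, so $c^*=c-C^*h$.

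The second identity reads $CA=C^*A^*H$ and $Cb+c=C^*(A^*h+b^*)+c^*$. This gives the formulas for $A^*$ and $b^*$ in (3). Those for $B^*,Q^*,D^*,R^*$ follow from the signature.

**Lemma 2.** *For regular regimes of the same dimension, suppose that $\sigma_k^*=\sigma_i$ and $\alpha(k,i)=\beta(k,i)=\tilde H$. Then $\Gamma_k^*$ is the image of $\Gamma_i$ under a change of state that depends only on $\tilde H$.*

### 3.2. Case of a known sequence of Markov states

Fix a sequence $s_{0:T}$ in any model whose state dimension is at most $d$. Given this sequence, $Y_{0:T}$ is Gaussian. Let $m_t$ be its means, $\Sigma_{t,r}$ its covariance blocks, and $V_t$ the covariance of $X_t$. For $r<t$,

$$\Sigma_{t,r}=C_{s_t}A_{s_t}\cdots A_{s_{r+1}}V_rC_{s_r}^\top .$$

Assume that

$$\operatorname{rank}\Sigma_{t,t-1}=d\qquad(2\le t\le T). \tag{6}$$

This holds for every sequence of regular regimes in dimension $d$. Conversely, (6) forces the state dimension to equal $d$, the matrices $C_{s_t}$ to be injective for $t\ge1$, and the matrices $A_{s_t}$ to be invertible for $t\ge2$.

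Write $F_t=F_{s_{t-1}s_t}$ and $\Lambda_t=C_{s_t}V_tC_{s_t}^\top$. For $3\le t\le T$ we have $\Sigma_{t,t-2}=F_t\Sigma_{t-1,t-2}$ and $\Sigma_{t,t-1}=F_t\Lambda_{t-1}$. Also, both $\Sigma_{t-1,t-2}\Sigma_{t-1,t-2}^+$ and $F_t^+F_t$ equal $J_{s_{t-1}}$. Hence

$$F_t=\Sigma_{t,t-2}\Sigma_{t-1,t-2}^+,\qquad \Lambda_{t-1}=F_t^+\Sigma_{t,t-1}.$$

For $3\le t\le T-1$ we then obtain

$$q_{s_t}=\Lambda_t-F_t\Lambda_{t-1}F_t^\top,\qquad R_{s_t}=\Sigma_{t,t}-\Lambda_t .$$

Let $v_t=(u_t^\top,u_{t-1}^\top,1)^\top$. Whenever $C_{s_{t-1}}$ is injective, the mean of $X_{t-1}$ can be eliminated from (1)–(2), which gives

$$m_t=F_tm_{t-1}+\eta_{s_{t-1}s_t}v_t . \tag{7}$$

Thus, under (6), each quantity

$$\xi_t=\big(F_{s_{t-1}s_t},\ \eta_{s_{t-1}s_t}v_t,\ q_{s_t},\ R_{s_t}\big),\qquad 3\le t\le T-1,$$

is a function of $(m,\Sigma)$, and this function does not depend on the model.

### 3.3. Choice of the input

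The quantity $\xi_t$ shows only the product $\eta v_t$, whereas the label contains $\eta$. Let $\mathcal E$ be the finite set of the matrices $\eta_{ij}$ of $\Theta$. We call the input **exciting** for $\Theta$ if the following hold.

- **(I1)** $\eta v_t\ne\eta'v_t$ for all distinct $\eta,\eta'\in\mathcal E$ and all $3\le t\le7$.
- **(I2)** Every $p\times(2n+1)$ matrix $\eta^*$ such that $\eta^*v_t\in\mathcal Ev_t$ for all $5\le t\le2n+7$ belongs to $\mathcal E$.

These conditions involve only $u_2,\dots,u_{2n+7}$. They are automatic if $n=0$.

Almost every input is exciting. This is clear for (I1). For (I2), the vectors $v_5,\dots,v_{2n+5}$ form a basis when $u_{2k+4}=e_k$ for $1\le k\le n$ and all other inputs vanish. Their determinant is thus a nonzero polynomial, and they form a basis almost everywhere. Fix such inputs up to time $2n+5$. Only finitely many $\eta^*$ satisfy the requirements up to that time. For each of them outside $\mathcal E$, and each $\eta\in\mathcal E$, the equation $(\eta^*-\eta)v_{2n+7}=0$ confines $(u_{2n+6},u_{2n+7})$ to a null set. Fubini's theorem concludes.

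We now use the theorem of [2]: two equal finite mixtures of nondegenerate multivariate Gaussian laws give the same total weight to each pair of mean and covariance. It extends to degenerate laws by adding an independent standard Gaussian vector.

Let $\Theta$ have regular regimes, let $T\ge2n+8$, and let the input be exciting. Let $\Theta^*$ have $d^*\le d$ and give the same law. The random pair $(m,\Sigma)$ then has the same law in both models. So (6) holds almost surely under $\Theta^*$, and Section 3.2 applies to both.

Suppose also that every regime of $\Theta^*$ has positive probability at time 4. Each $C_l^*$ is then injective and each $A_l^*$ invertible. Each $q_l^*$ equals some $q_j$, so it has rank $d$ and $Q^*_l$ is positive definite.

Moreover, no column of $P^*$ vanishes, so every regime has positive probability at every later time. Each transition with $P^*_{kl}>0$ can therefore occur at every $t\ge5$, and (I2) gives $\eta^*_{kl}\in\mathcal E$. By (I1), for $3\le t\le7$ the label $\lambda_t=\lambda(S_{t-1},S_t)$ is the same function of $\xi_t$ in both models. We have obtained the following.

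**Lemma 3.** *Let $\Theta$ have regular regimes, let $T\ge2n+8$, and let the input be exciting. Let $\Theta^*$ satisfy $d^*\le d$ and give $Y_{0:T}$ the same law.*

1. *Then $d^*=d$, and $(\xi_3,\dots,\xi_{T-1})$ has the same law in both models.*
2. *If every regime of $\Theta^*$ has positive probability at time 4, then these regimes are regular, and $(m_0,m_1,\lambda_3,\dots,\lambda_7)$ has the same law in both models.*

### 3.4. Choice of the transition matrix

Let the regimes be regular and pairwise distinct, and let $\Pi$ be positive. Define

$$K_\lambda(i,j)=P_{ij}\,\mathbf 1\{\lambda(i,j)=\lambda\},\qquad\text{so that}\qquad\sum_\lambda K_\lambda=P .$$

Let $\mathcal R$ be the matrix with rows $\Pi P^2K_\lambda K_{\lambda'}$, and $\mathcal O$ the matrix with columns $K_\lambda K_{\lambda'}\mathbf 1$, over all pairs of labels. We need three conditions.

- **(P1)** $P$ is positive and invertible, and $\mathcal R$ and $\mathcal O$ have rank $\kappa$.
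- **(P2)** If the signatures are not all equal, the following holds. Whenever $U,W$ are block diagonal for the partition by signatures and $UK_\lambda=K_\lambda W$ for all $\lambda$, we have $U=W=wI$ for a scalar $w$.
- **(P3)** If $y,z$ are functions on the regimes and $s\mapsto(y(s),z(s))$ is injective, the vectors $\Pi\,\Delta[y=\zeta]\,P\,\Delta[z=\zeta']$ span $\mathbb R^\kappa$.

Apart from positivity, each requirement says that a matrix whose entries are polynomials in $(\Pi,P)$ has the largest possible rank. For (P2), this is because $(I,I)$ always solves the linear system. We exhibit a stochastic matrix for each requirement separately.

*Rank of $\mathcal O$.* Group the regimes by the value of $\lambda(i,i)$ and choose a representative in each group. Let $\varphi(i)$ be the representative of $i$, and let the chain move from $i$ to $\varphi(i)$ with probability one. Started at $i$, it emits the labels $\lambda(i,\varphi(i))$ and $\lambda(\varphi(i),\varphi(i))=\lambda(i,i)$. The second determines $\varphi(i)$, and the first then determines $i$ by Lemma 1. So every $e_i$ is a column of $\mathcal O$.

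*Rank of $\mathcal R$.* Modify this chain so that each representative moves to each other member of its group with probability $\epsilon$, and otherwise stays. Then $\mu=\Pi P^2=\mu^0+O(\epsilon)$, where $\mu^0$ is positive on the representatives and zero elsewhere. Consider the rows

$$\rho_j=\mu K_{\lambda(j,j)}K_{\lambda(\varphi(j),j)},$$

which are polynomials in $\epsilon$. If $j$ is a representative, $\rho_j\to\mu^0_je_j^\top$ as $\epsilon\to0$.

Otherwise the two labels differ, by Lemma 1. Only constant paths carry mass at $\epsilon=0$, so $\rho_j=O(\epsilon)$. A path ending at a non-representative $j'$ has the form $i\to\varphi(j')\to j'$, and its weight is $O(\epsilon^2)$ unless $i=\varphi(j')$. In that case, it has the required labels only if $\varphi(j')=\varphi(j)$ and, by Lemma 1, $j'=j$. So the limit of $\rho_j/\epsilon$ agrees with $\mu^0_{\varphi(j)}e_j^\top$ on the non-representatives.

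The $\kappa$ limits form an invertible block triangular matrix. Hence $\mathcal R$ has rank $\kappa$ for small $\epsilon>0$.

*Condition (P2).* Let $\mathcal C_1,\dots,\mathcal C_g$, $g\ge2$, be the signature classes, indexed modulo $g$, and choose $o_r\in\mathcal C_r$. Let each $i\in\mathcal C_r$ stay or jump to $o_{r+1}$, each with probability $1/2$.

Write $\Delta_\lambda$ for the coordinate projector onto $\{i\in\mathcal C_r:\lambda(i,i)=\lambda\}$. Block $(r,r)$ of the system reads $U_r\Delta_\lambda=\Delta_\lambda W_r$. Summing over $\lambda$ gives $U_r=W_r$, and this matrix commutes with every $\Delta_\lambda$.

Fix $i\in\mathcal C_r$ and put $o=o_{r+1}$. Let $f$ be the indicator vector of $\{i'\in\mathcal C_r:\lambda(i',o)=\lambda(i,o)\}$. Block $(r,r+1)$ gives $U_rfe_o^\top=fe_o^\top W_{r+1}$, hence $U_rf=W(o,o)f$. By Lemma 1, $\Delta_{\lambda(i,i)}f=e_i$, so $U_re_i=W(o,o)e_i$. Thus $U_r=W_r=W(o_{r+1},o_{r+1})I$. The entries $(o_r,o_r)$ show that all these scalars agree.

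*Condition (P3) and invertibility.* Take $P=I$. The vectors in (P3) then include every $\Pi_se_s^\top$.

The requirements depend on the regimes only through partitions of $\{1,\dots,\kappa\}$ and of its square. For given $\kappa$, finitely many such patterns arise, whatever $d,p,n$ may be. For each pattern and requirement, take the sum of the squares of the relevant minors. Let $\Phi_\kappa(\Pi,P)$ be the product of all these sums and of $\prod_{i,j}P_{ij}$. For fixed positive $\Pi$, each factor is a nonzero polynomial on the affine space of matrices with unit row sums, and so is the product.

**Lemma 4.** *For every positive $\Pi$, we have $\Phi_\kappa(\Pi,P)\ne0$ for almost every stochastic matrix $P$. When $\Phi_\kappa(\Pi,P)\neq0$, conditions (P1)–(P3) hold for every family of $\kappa$ regular, pairwise distinct regimes.*

### 3.5. Case of an unknown sequence of Markov states

Let $\Theta$ have regular, pairwise distinct regimes, with $\Pi$ positive and $\Phi_\kappa(\Pi,P)\ne0$. Assume that at least one of the following holds:

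- **(a)** the signatures $\sigma_1,\dots,\sigma_\kappa$ are not all equal;
- **(b)** the $\kappa$ pairs $\big(C_sx_0+c_s,\ C_s(A_sx_0+b_s)+c_s\big)$ are pairwise distinct.

Let $T\ge2n+8$ and let the input be exciting. Let $\Theta^*$ give the same law, with $d^*\le d$ and $\kappa^*\le\kappa$. We show that it is isomorphic to $\Theta$.

#### 3.5.1. Number of regimes

By Lemma 3, $d^*=d$. Consider the matrix of joint probabilities of $(\xi_3,\xi_4)$ and $(\xi_5,\xi_6)$, which is common to both models. Under $\Theta$ it equals $\mathcal R\mathcal O$ by (I1), so it has rank $\kappa$.

Under $\Theta^*$ the two pairs are independent given $S_4$. The rank is thus at most the number of regimes with positive probability at time 4. It follows that $\kappa^*=\kappa$ and that the second part of Lemma 3 applies.

#### 3.5.2. Similarity of the two chains

Let $\lambda$ range over the labels of both models. Lemma 3 gives

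$$\mathcal R^*\mathcal O^*=\mathcal R\mathcal O,\qquad \mathcal R^*K^*_\lambda\mathcal O^*=\mathcal RK_\lambda\mathcal O .$$

Set $M=\mathcal O^*\mathcal O^+$. Then $\mathcal R^*M=\mathcal R$, so $M$ is invertible and $\mathcal R^*$ has rank $\kappa$. Cancelling factors of full rank gives $\mathcal O^*=M\mathcal O$ and

$$K_\lambda^*M=MK_\lambda,\qquad P^*M=MP,\qquad M\mathbf 1=\mathbf 1 . \tag{8}$$

The last two identities come from summing over $\lambda$ and over the columns of $\mathcal O$.

Let $y(s)$ be the value of $m_0$ when $S_0=s$, and $z(s)$ the value of $m_1$ when $S_1=s$:

$$y(s)=C_sx_0+D_su_0+c_s,\qquad z(s)=C_s(A_sx_0+B_su_1+b_s)+D_su_1+c_s .$$

Put $\psi_{\zeta\zeta'}=\Pi\,\Delta[y=\zeta]\,P\,\Delta[z=\zeta']$. The law of $(m_0,m_1,\lambda_3,\lambda_4)$ is given by the rows $\psi_{\zeta\zeta'}P\mathcal O$. Since $P^*\mathcal O^*=MP\mathcal O$ and $P\mathcal O$ has full row rank,

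$$\psi^*_{\zeta\zeta'}M=\psi_{\zeta\zeta'} . \tag{9}$$

Say that $M$ **preserves** a function $\chi$ if $\Delta[\chi^*=\zeta]M=M\Delta[\chi=\zeta]$ for all $\zeta$. Equivalently, $M(k,i)\ne0$ implies $\chi^*(k)=\chi(i)$.

Suppose that $\chi(j)$ can be read from $\lambda(i,j)$ by a formula common to both models. Then $P\Delta[\chi=\zeta]$ is a sum of matrices $K_\lambda$, over the same labels in both models. By (8) and the invertibility of $P$, the matrix $M$ preserves $\chi$. The same holds if $\chi(i)$ can be read from $\lambda(i,j)$, using $\Delta[\chi=\zeta]P$.

The label gives $R_j$, $q_j$ and $C_jB_j+D_j$ directly. Applying $I-F_{ij}F_{ij}^+$ to the last column of $\eta_{ij}$ gives $(I-J_j)c_j$. Applying $-F_{ij}^+$ to its middle block gives $J_iD_i$. Since $D=JD+(I-J)(CB+D)$, we conclude that **$M$ preserves the signature**.

#### 3.5.3. The similarity is a permutation under (a)

Choose a nonzero entry $M(k_0,i_0)$ and put $\tilde H=\alpha(k_0,i_0)$. Define

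$$M^\alpha(k,i)=M(k,i)\mathbf 1\{\alpha(k,i)=\tilde H\},\qquad M^\beta(k,i)=M(k,i)\mathbf 1\{\beta(k,i)=\tilde H\}.$$

We claim that

$$K_\lambda^*M^\beta=M^\alpha K_\lambda\quad\text{for every }\lambda. \tag{10}$$

Fix an entry $(k,j)$. Let $\mathcal J=\{l:\lambda^*(k,l)=\lambda\}$ and $\mathcal I=\{i:\lambda(i,j)=\lambda\}$. By (8),

$$\sum_{l\in\mathcal J}P^*_{kl}M(l,j)=\sum_{i\in\mathcal I}M(k,i)P_{ij}=:\theta .$$

By (4), $\beta(l,j)$ is constant on $\mathcal J$ and $\alpha(k,i)$ is constant on $\mathcal I$. So entry $(k,j)$ of each side of (10) is $\theta$ times an indicator. If $\theta=0$, both vanish. If $\theta\ne0$, both sets are nonempty, and the indicators agree by (5). This proves (10).

The matrices $U=M^{-1}M^\alpha$ and $W=M^{-1}M^\beta$ therefore satisfy $UK_\lambda=K_\lambda W$. They are block diagonal, because $M$, $M^\alpha$ and $M^\beta$ all preserve the signature. By (P2), $M^\alpha=M^\beta=wM$, and the entry $(k_0,i_0)$ gives $w=1$.

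Hence $\alpha(k,i)=\beta(k,i)=\tilde H$ whenever $M(k,i)\ne0$. By Lemma 2, $\Gamma_k^*$ is then the image of $\Gamma_i$ under one fixed change of state. The $\Gamma_i$ are distinct, so each row of $M$ has at most one nonzero entry. As $M$ is invertible and $M\mathbf 1=\mathbf 1$, it is a permutation matrix.

#### 3.5.4. The similarity is a permutation under (b)

We may assume that (a) fails. Since $M$ preserves the signature and has no zero row, all regimes of both models share one signature. In particular $D_s$ and $C_sB_s$ do not depend on $s$, so (b) says that $s\mapsto(y(s),z(s))$ is injective.

By (P3) and (9), the vectors $\psi^*_{\zeta\zeta'}$ span $\mathbb R^\kappa$. For every $\zeta''$,

$$\psi^*_{\zeta\zeta'}\Delta[z^*=\zeta'']M=\mathbf 1\{\zeta'=\zeta''\}\,\psi_{\zeta\zeta'}=\psi^*_{\zeta\zeta'}M\Delta[z=\zeta''] .$$

Thus $M$ preserves $z$. Next, (7) at $t=1$ gives

$$y(i)=F_{ij}^+\big(z(j)-\eta_{ij}v_1\big)+(I-J_i)(D_iu_0+c_i).$$

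The last term is fixed by the common signature. So $y(i)$ is the same function of $(\lambda(i,j),z(j))$ in both models. Consequently $\Delta[y=\zeta]P$ is a sum of matrices $K_\lambda\Delta[z=\zeta']$, over the same pairs $(\lambda,\zeta')$ in both models. By (8), $M$ preserves $y$ too.

Since $(y,z)$ is injective, each row of $M$ has at most one nonzero entry. Again $M$ is a permutation matrix.

#### 3.5.5. Recovery of the parameters

Relabel $\Theta^*$ so that $M=I$. The signatures agree, and (8) gives $P^*=P$ and $K^*_\lambda=K_\lambda$. Since $P$ is positive, $\lambda^*(i,j)=\lambda(i,j)$ for all $i,j$. By (5), all the matrices $\alpha(i,i)$ and $\beta(j,j)$ coincide. Lemma 2 then provides one change of state $(H,h)$ sending every $\Gamma_s$ to $\Gamma_s^*$.

Finally, sum (9) over $\zeta'$ and cancel $P$. This gives $\Pi^*\Delta[y^*=\zeta]=\Pi\Delta[y=\zeta]$ for all $\zeta$. Hence $\Pi^*=\Pi$ and, as $\Pi$ is positive, $y^*=y$. The latter equality reads $C_s^*x_0^*=C_s^*(Hx_0+h)$, so $x_0^*=Hx_0+h$. This proves the main result.

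**Theorem 1.** *For each $\kappa$ there is a polynomial $\Phi_\kappa$ such that, for every positive $\Pi$, we have $\Phi_\kappa(\Pi,P)\neq0$ for almost every stochastic $P$, and the following holds for all $d,p,n$. Suppose that the SMSSM (1)–(2) satisfies:*

1. *its regimes are regular and pairwise distinct;*
2. *$\Pi$ is positive and $\Phi_\kappa(\Pi,P)\ne0$;*
3. *at least one of (a) and (b) holds.*

*Then for every $T\ge2n+8$ it is identifiable from every exciting input $u_{0:T}$, and hence from almost every input.*

The regimes need not be generic: condition (a) asks only that one pair of them have different signatures. For a given model, the hypothesis $\Phi_\kappa\neq0$ can be replaced by (P1)–(P3), which are checked by linear algebra. In the next section we turn Theorem 1 into an equivalence.

## 4. Consequences

### 4.1. A necessary and sufficient condition

Suppose that $\Gamma_1=\Gamma_2$ and that $\Pi$ and $P$ are positive. The law of the observations depends on $P$ only through the numbers

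$$\Pi\,\Delta[\Gamma=\gamma_0]\,P\,\Delta[\Gamma=\gamma_1]\cdots P\,\Delta[\Gamma=\gamma_T]\,\mathbf 1 .$$

Let $N=(\Pi_2e_1-\Pi_1e_2)(e_1-e_2)^\top$. This nonzero matrix commutes with every $\Delta[\Gamma=\gamma]$, and $\Pi N=0$, $N\mathbf 1=0$.

If $NP\ne PN$, replace $P$ by $e^{\epsilon N}Pe^{-\epsilon N}$. If $NP=PN$, replace it by $P+\epsilon N$. In both cases the numbers above are unchanged, and small values of $\epsilon$ give infinitely many positive stochastic matrices. Only finitely many are relabellings of $P$. The model is thus not identifiable from any input, even if $\Pi$ is known.

Conversely, take two distinct regular regimes with the same signature. Their affine maps

$$x\mapsto\big(C_sx+c_s,\ C_s(A_sx+b_s)+c_s\big)$$

differ, because this map and the signature determine $\Gamma_s$. The two maps therefore agree on a proper affine subspace, possibly empty. Let $\mathcal X(\Gamma)$ be the union of these subspaces over all such pairs. If the regimes are pairwise distinct and $x_0\notin\mathcal X(\Gamma)$, then (a) or (b) holds.

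**Corollary 1.** *Let the regimes be regular, $\Pi$ positive, $\Phi_\kappa(\Pi,P)\ne0$, $x_0\notin\mathcal X(\Gamma)$ and $T\ge2n+8$. The model is identifiable from almost every input if and only if its regimes are pairwise distinct.*

In the scalar model without intercepts, $\mathcal X(\Gamma)\subseteq\{0\}$, so every $x_0\ne0$ is covered. Suppose also, as in [1], that the competing model has the same $x_0$ and no intercepts. Then (3) forces $h=0$ and $H=1$. The parameters are thus determined up to relabelling alone, without any of the $\kappa$ anchoring constraints.

### 4.2. Anchored models

Now keep the anchoring constraints, in a scalar model with regular regimes, no intercepts and $x_0\ne0$. The label $\lambda(i,j)$ gives $F_{ij}\neq0$ and $F_{ij}D_i$. It therefore gives $D_i$, and then $C_i=(y_0-D_iu_0)/x_0$.

So $(\lambda_t,\lambda_{t+1})$ determines $(C,D)$ at times $t-1$ and $t$. The label $\lambda_t$ then gives the rest of $\Gamma_{S_t}$, starting with $A_j=F_{ij}C_i/C_j$. When the second part of Lemma 3 applies, the law of $(\Gamma_{S_4},\Gamma_{S_5})$ is thus common to both models. If the regimes are distinct and all can occur at time 4, this law determines them and $P$. We obtain a corrected form of [1, Proposition 1] that allows forbidden transitions.

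**Proposition 1.** *Consider two scalar models without intercepts, with any numbers of regimes. Suppose that in each of them the regimes are regular, are pairwise distinct and have positive probability at time 4. Suppose that both satisfy $y_0=C_sx_0+D_su_0$ for all $s$, with the same $y_0$ and the same $x_0\ne0$. If they give $Y_{0:T}$ the same law for some $T\ge2n+8$ and an input exciting for the first model, then they have the same $(\kappa,P,\Gamma)$ up to relabelling.*

## 5. Sensitivity to the Assumptions

The following examples have no intercepts. Unless otherwise stated, $d=p=1$, $n=0$ and $Q_s=R_s=1$.

### 5.1. Sequences that cannot be told apart

Take $x_0=1$ and the four regimes $(A,C)\in\{-1,1\}^2$. Given $s_{0:T}$, the observations are a Gaussian random walk started at 1, multiplied by the signs $C_{s_t}A_{s_t}\cdots A_{s_1}$, plus noise.

The $4^{T+1}$ sequences thus produce only $2^{T+1}$ Gaussian components. Each component is compatible with every choice of $A_{s_0},\dots,A_{s_T}$, so it does not reveal the regime at any date. Corollary 1 nevertheless identifies the model for positive $\Pi$ and almost every $P$.

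### 5.2. Influence of the transition matrix

Keep only the two regimes with $A=1$, and let all entries of $\Pi$ and $P$ equal $1/2$. The signs above are then independent and uniform. The same is true of the model made of the two regimes with $A=-1$.

These two models have the same law and satisfy (b), but they are not isomorphic. So the condition $\Phi_\kappa\ne0$ cannot be replaced by positivity of $P$.

### 5.3. Influence of conditions (a) and (b)

Let $x_0=0$, and let $a_1,\dots,a_\kappa$ be distinct and nonzero, with $\kappa\ge2$. Compare

$$(A_s,C_s,Q_s)=(a_s,1,1)\quad\text{and}\quad(A^*_s,C^*_s,Q^*_s)=(a_s,1/a_s,a_s^2),$$

with $P^*=P$ and $\Pi^*=\Pi P$. In the second model, $Z_t=C^*_{S_t^*}X_t^*$ equals $a_{S^*_{t-1}}Z_{t-1}$ plus a standard Gaussian noise.

Since $(S^*_{t-1})_{t\ge1}$ has the law of $(S_t)_{t\ge1}$, the observations have the same law for every $P$. The models are not isomorphic, because $C_s^*$ is not constant. So the third hypothesis of Theorem 1 cannot simply be deleted.

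### 5.4. Influence of the observation matrices

Let $d=p=2$, $x_0=0$ and $Q_s=R_s=I$. In regimes 1 and 2, let $C=0$ and let $A$ be a rotation, with two distinct angles in $(0,\pi)$. In regime 3, let $A=C=I$. The Gaussian component depends only on the dates of the visits to 3 and on the total rotation between successive visits.

Take $P$ positive and not reversible. Let $P^*$ be its time reversal, and suppose that $P^*_{13}\ne P^*_{23}$. Reversing an excursion from 3 preserves its length and its total rotation. The two models therefore have the same law, provided that the first visit to 3 has the same law.

The blocks of $P$ and $P^*$ on $\{1,2\}$ have the same characteristic polynomial. By the Cayley–Hamilton theorem, it suffices to match the probabilities of $\{S_0\ne3\}$ and $\{S_0\ne3,S_1\ne3\}$. These two linear equations, with the normalisation, have a unique solution $\Pi^*$. It is continuous in $(\Pi,P)$ and equals $\Pi$ when $\Pi$ is stationary, so it is positive nearby.

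Identifiability thus fails on an open set of pairs $(\Pi,P)$. Injectivity of $C_s$ in only one regime is not enough.

### 5.5. Influence of the horizon

Let $n\ge1$, $A_s=C_s=1$, $R_s=s$ and $B_s=D_s=0$. Theorem 1 applies for positive $\Pi$ and almost every $P$. Giving all regimes common gains $B$ and $D$ shifts $Y_t$ by $B(u_1+\dots+u_t)+Du_t$.

If $T+1<2n$, then for every input some nonzero $(B,D)$ makes all these shifts vanish. Hence $T\ge2n-1$ is necessary in general, for every $\kappa$.

## 6. Application to the State of Charge of a Battery

The battery model of [1] is

$$X_t=X_{t-1}+B_{S_t}u_t+\omega_t,\qquad Y_t=C_{S_t}X_t+D_{S_t}u_t+c_{S_t}+\varepsilon_t .$$

Here $X_t$ is the state of charge, $u_t$ the current and $Y_t$ the voltage. The initial charge $x_0$ is known, and the open circuit voltage imposes $y_0=C_sx_0+c_s$ for all $s$.

These constraints do not identify the model. For every $H\ne0$, the change $x\mapsto x_0+H(x-x_0)$ preserves the form of the equations, the initial charge, the constraints and the law of the voltage. It multiplies every $B_s$ by $H$.

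Theorem 1 shows that this is the only ambiguity, under the following conditions. The regimes are regular and pairwise distinct, $\Pi$ is positive and $\Phi_\kappa(\Pi,P)\ne0$. Two regimes differ in one of $R_s$, $C_s^2Q_s$, $C_sB_s$ or $D_s$. Then, for almost every current profile, the law of the first eleven voltages determines the model, among those with at most $\kappa$ regimes, up to relabelling and the factor $H$. One more calibration fixes $H$, for example a known nonzero value of $\sum_sB_s$.

## 7. Discussion

The identifiability of Gaussian mixtures gives access to the labels of the transitions of a SMSSM, but in general not to its regimes. We have shown that the law of the labels is nevertheless enough. For regular regimes, a positive initial distribution and almost every transition matrix, initial state and input, a repeated regime is the only obstruction to identifiability. The required horizon depends neither on the number of regimes nor on the state dimension.

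Three limitations remain. Regularity requires $p\ge d$, and Section 5.4 shows that new ambiguities arise when the observation matrices are not injective. We have not classified the models for which both (a) and (b) fail, although Section 5.3 shows that some of them are not identifiable. Finally, the results concern the law of the observations and give no rate of estimation from data.
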